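# Exact thresholds for spectral change-point detection in dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changes in a sequence of networks can be sought by comparing the networks before and after each candidate time through the largest singular value of a standardized difference. At one time point this statistic has a Tracy–Widom limit. Detection, however, depends on its maximum over many overlapping windows, and we determine the null distribution of that maximum. (1) For a general family of correlated Wigner matrices, we prove that the maximum of the largest eigenvalues has distribution function $F_1(x)^{W}+o(1)$. Here $F_1$ is the Tracy–Widom law and the effective number of tests $W$ is the Wills functional of the rescaled index set. A Darling–Erdős theorem for the operator norm follows. (2) For networks, we obtain asymptotically exact thresholds for moving-window, trimmed CUSUM and multiscale scans. The link probability matrix is neither modelled nor estimated. (3) We show that the moving-window threshold controls false alarms when changes are present, and detects low-rank changes down to the optimal signal strength.

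## 1 Introduction

Networks observed repeatedly on a common set of nodes arise in neuroscience, communication studies and the social sciences. A basic question about such data is whether, and when, their distribution changes. Spectral statistics suit this question, because a weak change spread over many edges can still move the largest eigenvalue.

For a single comparison, Tracy–Widom calibration was developed by Lei (2016) and Ghoshdastidar and von Luxburg (2018), among others. Chen, Zhou and Lin (2019) extend it to two populations of networks and slide the resulting test along the sequence. Their aim is a change-point threshold that comes from a limit law and needs no tuning. This aim requires the law of the maximum of the scan, which the law at one time does not determine.

Other procedures do not supply this law. Zhao et al. (2019), Wang et al. (2021) and Enikeeva and Klopp (2021) take their thresholds from concentration inequalities. Chen and Zhang (2015) calibrate a scan that is not spectral. Dörnemann et al. (2025) monitor the largest eigenvalues of individual matrices, without averaging the matrices over windows.

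In random matrix theory, Paquette and Zeitouni (2017) and Bao et al. (2025) find the leading order of the extreme values of the largest eigenvalue along the minor process. The work closest to ours is that of Bao and Cipolloni (2025). For complex Wigner matrices indexed by a circle, they show that decorrelation occurs at distance $n^{-1/6}$ and find the leading order of the centred maximum. Chen and Pu (2026) prove a Gumbel law for the exactly solvable Airy$_1$ process. To our knowledge, no limit distribution has been available for the maximum of a largest-eigenvalue scan over overlapping windows.

We prove one formula that covers every polynomial-size index set of locally bounded dimension, whether smooth, rough or discrete. Each matrix entry may have its own correlation function. This generality lets us studentize every edge within its own window, which removes the unknown link probabilities from the problem.

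Section 2 defines the statistic and states the limit theorems. Section 3 gives an explicit moving-window threshold and studies detection. Section 4 concludes, and the appendix contains the proofs.

## 2 Spectral scans of a sequence of networks

### 2.1 Notation

For a symmetric matrix $B$, we write $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$ for its eigenvalues, $\sigma_1(B)=\|B\|$ for its largest singular value and $\|B\|_F$ for its Frobenius norm. The Euclidean norm of a vector is $|a|$, and the $L^2$ norm of a random variable is $\|\xi\|_2$. The average over pairs $i<j$ is denoted by $\operatorname{ave}$. The Tracy–Widom distribution function with index 1 is $F_1$ (Tracy and Widom, 1996), and
$$\bar F_1(x)=1-F_1(x)\sim \frac{e^{-\frac23x^{3/2}}}{4\sqrt\pi\,x^{3/4}}\qquad(x\to\infty).$$
Limits are taken as the number of nodes $n$ tends to infinity. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. An event has *overwhelming probability* if it fails with probability $O(n^{-K})$ for every $K$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\delta Y$ with overwhelming probability for every $\delta>0$.

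### 2.2 Problem setup and the existing calibration

We observe independent symmetric adjacency matrices $A_1,\dots,A_m$ with zero diagonal, where $m\le n^C$. The entries $A_{t,ij}\sim\text{Bernoulli}(P_{t,ij})$, $i<j$, are independent. The null hypothesis is
$$H_0:\ P_1=\dots=P_m=P,\qquad P\text{ unknown}.$$
A *window* $w=(t_0,t_1,t_2)$ compares the $m_1=t_1-t_0$ networks in $(t_0,t_1]$ with the $m_2=t_2-t_1$ networks in $(t_1,t_2]$. Its length is $L_w=m_1+m_2$, and its *contrast* is the unit vector
$$a_w=\sqrt{\frac{m_1m_2}{L_w}}\left(\frac{\mathbf 1_{(t_0,t_1]}}{m_1}-\frac{\mathbf 1_{(t_1,t_2]}}{m_2}\right)\in\mathbb R^m .$$
We scan a family $\mathcal S$ of windows with $c\le m_1/m_2\le C$.

Chen, Zhou and Lin (2019) take $m_1=m_2=h$. They standardize by an estimate of $P$ whose entrywise error must be $o_p(n^{-2/3})$, and their multiplicity correction treats neighbouring windows as independent. We need no such estimate, and we find out when the independence approximation is correct.

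### 2.3 The statistic and its null distribution

Let $S_{ij}(w)^2$ be the sample variance of $\{A_{t,ij}:t_0<t\le t_2\}$, with divisor $L_w-1$. Draw independent standard normal vectors $g_{ij}\in\mathbb R^m$, once for the whole scan. Put
$$\xi_{ij}(w)=\begin{cases}\sum_t a_{w,t}A_{t,ij}\big/S_{ij}(w),&S_{ij}(w)>0,\\ \langle a_w,g_{ij}\rangle,&S_{ij}(w)=0.\end{cases}$$
Let $Z(w)$ be the symmetric matrix with zero diagonal and entries $\xi_{ij}(w)/\sqrt n$. Our statistic is
$$T(w)=n^{2/3}\big[\sigma_1(Z(w))-2\big].$$

For a finite set $\mathcal A$ of unit vectors and a standard normal vector $g$, define
$$W_x(\mathcal A)=\mathbb E\max_{a\in\mathcal A}e^{u\langle a,g\rangle-u^2/2},\qquad u^2=2n^{1/3}\max(x,1).\tag{1}$$
This is the Wills functional of $u\mathcal A$ in the Gaussian form of Vitale (1996). It lies between $1$ and $|\mathcal A|$.

Call $\mathcal A$ *separated* if its points are at mutual distance at least $cn^{-1/7}$. Call it *rich* if it contains $n^c$ points at mutual distance at least $cn^{-1/6}$. By (C.1) below, windows of length at most $n^{1/4}$ have separated contrasts. A family is rich if it contains longer windows, of comparable lengths, whose split points run through a fixed fraction of that length. Thus one of the two properties holds for moving windows with $m\ge3h$, for the trimmed CUSUM scan, and for the multiscale scan over all windows.

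**Theorem 2.1 (Null distribution of the scan).** *Suppose that $H_0$ holds and that $\mathcal A=\{a_w:w\in\mathcal S\}$ is rich or separated. Put $V_{ij}=P_{ij}(1-P_{ij})$.*

*(a) Suppose that, uniformly over the windows with $L_w>n^{1/4}$,*
$$\operatorname{ave}\,\min\{L_wV_{ij},\,(L_wV_{ij})^{-1}\}\to0.\tag{2}$$
*Then*
$$\sup_{x\in\mathbb R}\Big|\mathbb P\Big(\max_{w\in\mathcal S}T(w)\le x\Big)-F_1(x)^{2W_x(\mathcal A)}\Big|\to0.\tag{3}$$

*(b) Let $P$ be arbitrary, and let all windows have length at most $n^{3/2}$. Then (3) holds in probability when $\mathcal A$ is replaced by the observed set $\hat{\mathcal A}=\{Z(w)/\|Z(w)\|_F:w\in\mathcal S\}$.*

**Remark 2.2.** Condition (2) is empty for short windows. For long windows it holds whenever $L_w\min V_{ij}\to\infty$, and the threshold then depends only on $n$ and $\mathcal S$. The exponent can be simulated without computing any eigenvalues. With
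$$\Gamma_{ab}=u\langle b-a,g\rangle-u^2|b-a|^2/2,\tag{4}$$
a change of measure as in Dieker and Yakir (2014) gives $W_x(\mathcal A)=\sum_a\mathbb E\big[\max_be^{\Gamma_{ab}}/\sum_be^{\Gamma_{ab}}\big]$.

### 2.4 General families of Wigner matrices

Let $\mathcal A$ be any finite set of unit vectors. For $a\in\mathcal A$, let $Z(a)$ be symmetric with zero diagonal and entries $\xi_{ij}(a)/\sqrt n$. We assume the following.

- **(C1)** The processes $\xi_{ij}(\cdot)$, $i<j$, are independent. Each $\xi_{ij}(a)$ has mean $0$ and variance $1$, and $\mathbb E|\xi_{ij}(a)|^k\le C_k$ for every $k$.
- **(C2)** We have $|\mathcal A|\le n^C$. There are constants $D,r_0$ such that, for $0<r\le r'\le r_0$, a ball of radius $r'$ contains at most $C(r'/r)^D$ points of $\mathcal A$ at mutual distance at least $r$.
- **(C3)** For both signs, $c|a\pm b|\le\|\xi_{ij}(a)\pm\xi_{ij}(b)\|_2\le C|a\pm b|$. Uniformly over $|a-b|\le n^{-1/7}$,
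$$\operatorname{ave}\|\xi_{ij}(a)-\xi_{ij}(b)\|_2^2=(1+o(1))|a-b|^2.$$

**Theorem 2.3 (Effective number of tests).** *Assume (C1)–(C3). For every $c_0>0$,*
$$\mathbb P\Big(\max_{a\in\mathcal A}n^{2/3}[\lambda_1(Z(a))-2]\le x\Big)-F_1(x)^{W_x(\mathcal A)}\to0$$
*uniformly in $x\ge c_0(\log n)^{2/3}$. If $\mathcal A$ is rich or separated, the convergence is uniform in $x\in\mathbb R$. If $|a+b|\ge c$ for all $a,b\in\mathcal A$, the same statements hold for $\sigma_1$ with exponent $2W_x(\mathcal A)$.*

The next result is a matrix counterpart of the theorem of Darling and Erdős (1956). Put $b(K)=\log K+\frac16\log(\frac32\log K)$.

**Corollary 2.4 (Darling–Erdős theorem for the operator norm).** *Let $X_1,\dots,X_m$ be independent Wigner matrices with zero diagonal, normalized as in (C1), where $n^{1/3+c}\le m\le n^C$. Put*
$$T^*=\max_{k\le m}n^{2/3}\big[\|X_1+\dots+X_k\|/\sqrt k-2\big].$$
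*Then*
$$\tfrac23(T^*)_+^{3/2}-b\big(n^{1/3}\log(m/n^{1/3})\big)+\log(2\sqrt\pi)$$
*converges in distribution to the standard Gumbel law.*

**Remark 2.5.** The proof of Theorem 2.3 has three steps.

1. We make the entries Gaussian. This combines Green function comparison (Erdős et al., 2012), the interpolation of Knowles and Yin (2017), and a smooth maximum as in Chernozhukov et al. (2013).
2. We decouple distant parts of $\mathcal A$. This needs a quantitative form of the noise sensitivity of eigenvectors (cf. Bordenave et al., 2020) under unequal correlations. We reduce it to equal correlations by Wick's formula.
3. We show that, near a high value, the largest eigenvalue has the increments (4). The double-sum method of Pickands (1969) then compares it with a Brown–Resnick field (Kabluchko et al., 2009), whose exceedance measure is exactly (1).

## 3 Change-point detection with moving windows

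Write $T(t,h)=T((t-h,t,t+h))$ for $h\le t\le m-h$, and suppose that $m\ge3h$. With $\Phi$ the standard normal distribution function, let
$$\vartheta(s)=\exp\Big\{-2\sum_{k\ge1}k^{-1}\Phi(-s\sqrt k/2)\Big\}.$$
This is $s^2/2$ times the overshoot function of Siegmund (1985). It satisfies $\vartheta(s)\sim s^2/2$ as $s\to0$, and $\vartheta(s)\to1$ as $s\to\infty$.

**Corollary 3.1 (Moving windows).** *Under $H_0$ and (2), uniformly in $x$,*
$$\mathbb P\Big(\max_tT(t,h)\le x\Big)=F_1(x)^{2(m-2h+1)\vartheta(s)}+o(1),\qquad s^2=\frac{6n^{1/3}\max(x,1)}h.\tag{5}$$
*If $h\gg n^{1/3}(\log n)^{2/3}$, then*
$$\tfrac23\big(\max_tT(t,h)\big)_+^{3/2}-b\big((m-2h)n^{1/3}/h\big)-\log\frac3{2\sqrt\pi}$$
*converges in distribution to the standard Gumbel law.*

For $h\ll n^{1/3}$, the windows therefore behave as independent tests, although neighbours share almost all their data. For $h\gg n^{1/3}(\log n)^{2/3}$, independence overstates the number of tests by an unbounded factor. Formula (5) also covers the transition between these regimes.

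Fix $\alpha\in(0,1)$, and let $x_\alpha$ be a point at which the main term of (5) equals $1-\alpha$. Flag each $t$ with $T(t,h)>x_\alpha$, and join flagged times less than $h$ apart into groups.

Now suppose that there are change-points $\eta_1<\dots<\eta_J$, with $\eta_0=0$ and $\eta_{J+1}=m$, and that $P_t=P^{(k)}$ on $(\eta_{k-1},\eta_k]$. The number $J$ may grow with $n$. Put $V^{(k)}_{ij}=P^{(k)}_{ij}(1-P^{(k)}_{ij})$, and define the signal matrices, with zero diagonal, by
$$\tilde Z^{(k)}_{ij}=\big(P^{(k)}_{ij}-P^{(k+1)}_{ij}\big)\sqrt{\frac h{2nV^{(k)}_{ij}}}.$$

**Theorem 3.2 (Detection).** *Suppose that every segment has length at least $3h$. Suppose that, uniformly in $i<j$ and $k$,*
$$hV^{(k)}_{ij}/\log n\to\infty,\qquad P^{(k)}_{ij}-P^{(k+1)}_{ij}=o\big(V^{(k)}_{ij}\big).$$
*If $\sigma_1(\tilde Z^{(k)})\ge1+c$ and $\|\tilde Z^{(k)}\|_F\le C\sigma_1(\tilde Z^{(k)})$ for all $k$, then the following holds with probability at least $1-\alpha-o(1)$. There are exactly $J$ groups, each contains one change-point, and every flagged time is less than $h$ away from the change-point in its group.*

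**Remark 3.3.** The power guarantee of Chen, Zhou and Lin (2019) requires signal strength above $4$. Our constant $1$ is optimal for testing a change, even at a known location. Take $m=2h$ and link probabilities $p\pm\frac\delta2\epsilon_i\epsilon_j$ on the two halves, with independent random signs $\epsilon_i$. The signal strength is asymptotic to $\theta$, where $\theta^2=nh\delta^2/[2p(1-p)]$. For $\theta<1$, the second moment of the likelihood ratio is at most
$$\mathbb E\exp\Big\{\frac{\theta^2}{2n}\Big(\sum_i\epsilon_i\Big)^2\Big\}\le(1-\theta^2)^{-1/2},$$
so no test has both errors tending to zero. This is the usual argument for spiked models (Perry et al., 2018).

## 4 Conclusion

We have identified the null distribution of spectral scans over networks. It is a power of the Tracy–Widom law, and the exponent is a Gaussian functional of the geometry of the windows. This gives thresholds that need no tuning and no model for the link probabilities.

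The results are asymptotic, and we report no numerical study of their accuracy. They assume independent edges. Theorem 2.1(b) holds at every sparsity, but a pair that is constant in a window contributes only noise. For this reason our power statement needs $hV_{ij}\gg\log n$.

## Appendix A Preliminaries

Write $R_H(z)=(z-H)^{-1}$, $\mathfrak s(z)=(z-\sqrt{z^2-4})/2$ and $z_0=2+\mathrm in^{-2/3}$. A GOE matrix has independent centred Gaussian entries with variance $1/n$ above the diagonal and $2/n$ on it. We keep these variances when the dimension is $n-1$.

**Proposition A.1** (Erdős et al., 2012, 2013; Bloemendal et al., 2014). *Let $H$ be symmetric with independent centred entries, off-diagonal variance $1/n$ and a common diagonal variance at most $2/n$. Suppose that all moments of $\sqrt nH_{ij}$ are bounded.*

*(a) We have $\max_{i,j}|R_H(z_0)_{ij}-\delta_{ij}|\prec n^{-1/3}$ and $\|H\|=2+O_\prec(n^{-2/3})$. The number of eigenvalues above $2-\delta$ is $O_\prec(1+n\delta^{3/2})$.*

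*(b) Let the diagonal variance be $2/n$, and let $y,y'$ be deterministic unit vectors. Every unit eigenvector $v$ satisfies $\langle y,v\rangle\prec n^{-1/2}$. For fixed $E>2$, $\langle y,R_H(E)y'\rangle=\mathfrak s(E)\langle y,y'\rangle+O_\prec(n^{-1/2})$.*

**Proposition A.2** (Ledoux and Rider, 2010; Bourgade et al., 2022, Theorem 1.1). *For a GOE matrix $H$, all $x>0$, $q\ge1$ and $0<y\le c$,*
$$\mathbb P(\lambda_1(H)>2+xn^{-2/3})\le Ce^{-cx^{3/2}},\qquad \mathbb E\Big|\frac1n\operatorname{tr}R_H(2+\mathrm iy)-\mathfrak s(2+\mathrm iy)\Big|^q\le\Big(\frac{Cq}{ny}\Big)^q.$$

For $x>n^{2/3}$, the first bound follows from Gaussian concentration.

In the rest of this appendix, $x\to\infty$ with $x=O(\log n)$, and $\kappa=xn^{-2/3}$, $E=2+\kappa$.

**Lemma A.3.** *Let $H$ be GOE of dimension $n$ or $n-1$, and let $g\sim N(0,I/n)$ be independent of $H$.*

*(a) With probability at least $1-Ce^{-cx^{3/2}}$,*
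$$\lambda_1(H)\le2+\kappa/20,\qquad n^{-2}\operatorname{tr}R_H(E)^2\le C\kappa x^{-3/2},\qquad g^{\mathsf T}R_H(E)g\le1-\sqrt\kappa/8.$$

*(b) We have $n^{-1}\operatorname{tr}R_H(E)=1-\sqrt\kappa(1+o_p(1))$.*

*Proof.* Rescaling from dimension $n-1$ changes $\kappa$ by a factor $1+o(1)$, so we take dimension $n$. Put $\mathfrak s_n=n^{-1}\operatorname{tr}R_H$ and $y=\kappa/5$. Use Proposition A.2 with $q=cx^{3/2}$. With the stated probability, $\lambda_1(H)\le2+y/4$ and
$$\big|\mathfrak s_n(2+\mathrm iy)-1+(1+\mathrm i)\sqrt{y/2}\big|\le10^{-3}\sqrt\kappa.$$
For $d\ge-y/4$,
$$\frac1{d+\kappa}\le\frac{d+y/2}{d^2+y^2},\qquad\frac1{(d+\kappa)^2}\le\frac1{d^2+y^2}.$$
Summing over $d=2-\lambda_k(H)$ gives $\mathfrak s_n(E)\le1-0.15\sqrt\kappa$ and the second bound in (a). Also $\|R_H(E)\|/n\le2\sqrt\kappa\,x^{-3/2}$. Bernstein's inequality for the quadratic form now gives the third bound.

For (b), put $\phi_n(\zeta)=\kappa^{-1/2}(1-\mathfrak s_n(2+\kappa\zeta))$. By Proposition A.2, $\phi_n(\zeta)\to\sqrt\zeta$ in probability at each point of the positive imaginary axis. When $\lambda_1(H)\le2+\kappa/2$, we have $|\phi_n'|\le C_K|\operatorname{Im}\phi_n(\mathrm i)|$ on each compact set $K\subset\mathbb C\setminus(-\infty,1/2]$. Vitali's theorem, applied along subsequences, gives $\phi_n(1)\to1$ in probability. ∎

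**Lemma A.4.** *For the GOE, let $\mu_\lambda$ be the law of $(\lambda_2,\dots,\lambda_n)$ given $\lambda_1=\lambda$. Let $\mu_\infty$ be the law of the GOE spectrum in dimension $n-1$. Then $\mu_\lambda$ is stochastically increasing in $\lambda\in(-\infty,\infty]$ for the coordinatewise order.*

*Proof.* The density of $\mu_\lambda$ is proportional to
$$\prod_{2\le i<j}(\lambda_i-\lambda_j)_+\prod_{i\ge2}e^{-n\lambda_i^2/4}(\lambda-\lambda_i)_+,$$
with the last factor omitted if $\lambda=\infty$. This density is log-supermodular, so it satisfies the FKG inequality (Karlin and Rinott, 1980). For $\lambda'<\lambda$, the ratio $d\mu_{\lambda'}/d\mu_\lambda$ decreases in each coordinate. The claim follows. ∎

**Lemma A.5.** *For the GOE, $\mathbb P(\lambda_1>E)\sim\bar F_1(x)$.*

*Proof.* We use the Euler characteristic method (Adler and Taylor, 2007). Let $N$ count the eigenvalues above $E$. Then
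$$\mathbf 1\{N\text{ odd}\}=\sum_k\mathbf 1\{\lambda_k>E\}\operatorname{sgn}\prod_{j\ne k}(\lambda_k-\lambda_j).$$
Integrate this against the joint eigenvalue density, whose normalization is Mehta's integral. The expected characteristic polynomial of $\sqrt nH$ in dimension $n-1$ is the Hermite polynomial $He_{n-1}$. Hence
$$\mathbb P(N\text{ odd})=\frac1{2^{(n+1)/2}\Gamma(n/2)}\int_{\sqrt nE}^\infty e^{-y^2/4}He_{n-1}(y)\,dy.$$
By the uniform Airy asymptotics of Hermite functions (Olver, 1974, Chapter 11), this is asymptotic to $\frac12\int_x^\infty\operatorname{Ai}\sim\bar F_1(x)$. Finally, Lemma A.4 and Proposition A.2 give $\mathbb P(N\ge2\mid N\ge1)\to0$. ∎

We repeatedly use the following representation. Let $G'=\rho G+\sigma\tilde G$, where $G,\tilde G$ are independent GOE matrices, $\rho=1-\gamma\in[0,1]$ and $\sigma^2=2\gamma-\gamma^2$. In an eigenbasis of $G$ whose first vector has eigenvalue $\lambda$,
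$$G'=\begin{pmatrix}\rho\lambda+\sigma g_0&\sigma g^{\mathsf T}\\ \sigma g&H\end{pmatrix},\qquad H=\rho\operatorname{diag}(\text{other eigenvalues of }G)+\sigma\tilde H.\tag{A.1}$$
Here $g_0\sim N(0,2/n)$, $g\sim N(0,I/n)$ and the GOE matrix $\tilde H$ are independent of each other and of $G$.

## Appendix B Proof of Theorem 2.3

Write $\rho_{ij}(a,b)=\mathbb E\,\xi_{ij}(a)\xi_{ij}(b)$ and $\bar\rho=\operatorname{ave}\rho_{ij}$, and set $\rho_{ii}=\bar\rho$. Let $G^0(a)$, $a\in\mathcal A$, be jointly Gaussian GOE matrices whose entries are independent processes with correlations $\rho_{ij}$. For a matrix family $Z$ and $\mathcal B\subset\mathcal A$, put
$$M(Z,\mathcal B)=\max_{a\in\mathcal B}n^{2/3}[\lambda_1(Z(a))-2].$$

Take $-C\le x\le2\log n$, $E=2+xn^{-2/3}$ and $\beta=n^{2/3}\log^3n$. Define
$$f(\lambda)=e^{\beta(\lambda-E)},\qquad X_a=\operatorname{tr}f(Z(a)),\qquad X=\sum_{a\in\mathcal B}X_a,\qquad\Psi(Z)=e^{-X}.$$
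Since $|\mathcal A|\le n^C$, we have deterministically
$$\mathbf 1\{M\le x-1/\log n\}-o(1)\le\Psi\le\mathbf 1\{M\le x+1/\log n\}+o(1).\tag{B.1}$$

### B.1 Gaussian comparison

**Lemma B.1.** $\mathbb E\Psi(Z)-\mathbb E\Psi(G^0)\to0$.

*Proof. Derivative bounds.* Let $U=e_ie_j^{\mathsf T}+e_je_i^{\mathsf T}$, or $U=e_ie_i^{\mathsf T}$ if $i=j$, and let $\partial$ denote differentiation in the direction $U$. Put
$$\Lambda=\max_{a,p,q}|R_{Z(a)}(z_0)_{pq}-\delta_{pq}|,\qquad\bar\Lambda=\Lambda+\Lambda^4.$$
Let $\ell$ denote a power of $\log n$. We claim that, deterministically, for $1\le k\le4$,
$$\sum_a|\partial^kX_a|\le\ell\bar\Lambda(1+X)^2,\qquad\sum_a|\partial^3X_a-6\,\partial X_a|\le\ell\bar\Lambda^2(1+X)^2,\tag{B.2}$$
where the second bound is for $i\ne j$.

Fix $a$ and write $R=R_{Z(a)}$. On the contour at distance $1/\beta$ from $(-\infty,\lambda_1(Z(a))]$,
$$\partial^kX_a=\frac{(k-1)!}{2\pi\mathrm i}\oint f'(z)\operatorname{tr}(R(z)U)^k\,dz.$$
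On this contour every eigenvalue satisfies $|z_0-\lambda|\le|z-\lambda|(1+\beta|z-z_0|)$. The eigenvectors satisfy
$$\sum_lv_l(p)^2|z_0-\lambda_l|^{-2}=n^{2/3}|\operatorname{Im}R(z_0)_{pp}|\le\beta\Lambda.$$
The resolvent identity therefore gives
$$|R(z)_{pq}-\delta_{pq}|\le\Lambda(1+\beta|z-z_0|)^2.$$
Expand $R$ around $I$. The constant $\operatorname{tr}U^k$ integrates to zero. For $i\ne j$,
$$\operatorname{tr}RU=2R_{ij},\qquad\operatorname{tr}(RU)^3=6R_{ij}R_{ii}R_{jj}+2R_{ij}^3,$$
so the linear terms also cancel in $\partial^3X_a-6\,\partial X_a$.

With $y=\beta(\lambda_1-E)$,
$$\oint|f'(z)|(1+\beta|z-z_0|)^8|dz|\le\ell e^y(1+|y|)^8\le\ell(X_a+X_a^2)+e^{-\frac12\log^2n}.$$
Summing over $a$ proves (B.2).

*Interpolation.* We first replace the zero diagonal by that of $G^0$, and then replace the off-diagonal entries. In each stage, let every entry process be replaced independently with probability $\tau\in[0,1]$. Then $\frac d{d\tau}\mathbb E\Psi$ is the sum over $(i,j)$ of the change in $\mathbb E\Psi$ caused by replacing that one process.

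Expand both versions around the family in which this process is zero. By Proposition A.1(a), $\Lambda\prec n^{-1/3}$. By the resolvent identity, this persists when one entry of each matrix changes by $O_\prec(n^{-1/2})$. Since $e^{-X}(1+X)^k$ is bounded and $\max_a|\xi_{ij}(a)|\prec1$, (B.2) shows that the first four derivatives of $\Psi$ in the direction $(\xi_{ij}(a)U)_a$ are $O_\prec(n^{-1/3})$. The same holds in the Gaussian direction. These bounds can be used under expectations, because $\Lambda\le1+n^{2/3}$ always.

In the diagonal stage, the linear terms have mean zero. The remainders total $O_\prec(n^{-1/3})$.

In the off-diagonal stage, the terms of order at most two cancel, and the fourth-order remainders total $O_\prec(n^{-1/3})$. The Gaussian third-order terms have mean zero. By (B.2), the other third derivative equals
$$-6\Psi\sum_a\xi_{ij}(a)^3\,\partial X_a+O_\prec(n^{-2/3}).$$
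The errors here total $O_\prec(n^{2-3/2-2/3})=O_\prec(n^{-1/6})$.

In the main term, independence lets us replace $\xi_{ij}(a)^3$ by its mean $K_{ij}(a)$. We then restore the entry $(i,j)$, at a total cost $O_\prec(n^{2-3/2-1/2-1/3})$. Since $\partial X_a=2f'(Z(a))_{ij}$, the sum over $i<j$ is, up to sign,
$$n^{-3/2}\,\mathbb E\,\Psi\sum_a\sum_lf'(\lambda_l(a))\,v_l(a)^{\mathsf T}K(a)v_l(a).$$
Proposition A.1(b), applied to the rows of $K(a)$, gives $|K(a)v_l(a)|\prec\sqrt n$. The expression is thus at most $n^{-3/2}\beta n^{1/2+o(1)}=n^{-1/3+o(1)}$. Integrating over $\tau$ finishes the proof. ∎

### B.2 Decoupling

For a matrix $\Delta$ and unit vectors $v,v'$, put
$$Q(v,v')=\sum_{i,j}\Delta_{ij}v_iv_jv_i'v_j'.$$
An *edge eigenvector* is a unit eigenvector whose eigenvalue is at least $2-Cn^{-2/3}$.

**Lemma B.2.** *Let $G,G'$ be jointly Gaussian GOE matrices. Suppose that the pairs $(G_{ij},G'_{ij})$, $i\le j$, are independent, with correlations of modulus at most $1-\gamma$, where $n^{-1/3+c}\le\gamma\le1$. If $\Delta$ is deterministic and $|\Delta_{ij}|\le1$, then $Q(v,v')\prec(n\gamma^3)^{-1}$ for all edge eigenvectors $v$ of $G$ and $v'$ of $G'$.*

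*Proof. Equal correlations.* First let every correlation equal $1-\gamma$. Take eigenvectors $v,v'$ whose eigenvalues lie within $n^{-2/3}\log^2n$ of $2$. By (A.1),
$$\langle v,R_{G'}(z_0)v\rangle^{-1}=z_0-\rho\lambda-\sigma g_0-\sigma^2g^{\mathsf T}R_H(z_0)g.$$
Interlacing and Proposition A.1(a) give $n^{-1}\operatorname{tr}R_H(z_0)=1+O_\prec(n^{-1/3})$. Hence
$$\|R_H(z_0)\|_F^2=n^{2/3}|\operatorname{Im}\operatorname{tr}R_H(z_0)|\prec n^{4/3},$$
and the Hanson–Wright inequality gives $g^{\mathsf T}R_H(z_0)g=1+O_\prec(n^{-1/3})$. Consequently
$$\langle v,R_{G'}(z_0)v\rangle^{-1}=\gamma^2+O_\prec(\gamma n^{-1/3}).$$
The main term is real and dominates the error. It follows that
$$\langle v,v'\rangle^2\prec n^{-2/3}|\operatorname{Im}\langle v,R_{G'}(z_0)v\rangle|\prec(n\gamma^3)^{-1}.$$

Put $F=\exp\{n^{2/3}(G-2)\}$, and define $F'$ in the same way from $G'$. By Proposition A.2, with overwhelming probability no eigenvalue exceeds $2+n^{-2/3}(\log n)^{3/4}$. Only $O_\prec(1)$ eigenvalues exceed $2-n^{-2/3}\log^2n$, and the others contribute negligibly. Hence $\operatorname{tr}FF'\prec(n\gamma^3)^{-1}$. All moments of $\|F\|$ and $\|F'\|$ are bounded, so for every integer $p\ge1$,
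$$\mathbb E(\operatorname{tr}FF')^{2p}\le n^{o(1)}(n\gamma^3)^{-2p}.\tag{B.3}$$

*General correlations.* Let $\mathsf D$ be the diagonal operator on $\mathbb R^n\otimes\mathbb R^n$ with entries $\Delta_{ij}$. Put
$$\Xi=\operatorname{tr}[(F\otimes F)\mathsf D(F'\otimes F')\mathsf D]=\sum_{i,j,k,l}\Delta_{ij}\Delta_{kl}F_{ik}F_{jl}F'_{ik}F'_{jl}.$$
Expanding the trace in eigenvectors gives a sum of nonnegative terms. One of these terms shows that $\Xi\ge cQ(v,v')^2$ for any edge eigenvectors.

Now expand $\Xi^p$ as a power series in the entries of $G,G'$, and apply Wick's formula. The series converges absolutely. The entries of $F,F'$ have nonnegative Taylor coefficients. Each term is therefore bounded in modulus by the corresponding term with $\Delta_{ij}\equiv1$ and all correlations equal to $1-\gamma$. So $\mathbb E\,\Xi^p$ is at most the left side of (B.3). Markov's inequality completes the proof. ∎

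Fix $0<\varepsilon\le1/100$, and put $r=n^{-1/6+\varepsilon}$ and $\bar r=r\log^3n$. A *block system* is a collection of subsets of $\mathcal A$ with diameters at most $\bar r$ and mutual distances at least $r$. On its union, let $G^1$ be a jointly Gaussian family of GOE matrices that is independent between blocks. Within a block, its entries are independent processes that all have correlation $\bar\rho$.

**Lemma B.3.** *On the union of a block system, $\mathbb E\Psi(G^0)-\mathbb E\Psi(G^1)\to0$.*

*Proof.* Take $G^0,G^1$ independent and put $G^\tau=\sqrt{1-\tau}\,G^0+\sqrt\tau\,G^1$. Every $G^\tau(a)$ is GOE. Let $\Delta_{ij}(a,b)$ be the correlation under $G^1$ minus that under $G^0$. It vanishes for $a=b$. Gaussian integration by parts gives
$$\frac d{d\tau}\mathbb E\Psi(G^\tau)=\frac{\beta^2}n\,\mathbb E\,\Psi\sum_{a\ne b}\sum_{k,l}f(\lambda_k(a))f(\lambda_l(b))\,Q(v_k(a),v_l(b)).$$
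Eigenvalues below $E-n^{-2/3}$ contribute negligibly. Also $\Psi X^2\le1$ and $|Q|\le2$. It suffices to bound $Q$ on edge eigenvectors, in the sense of $\prec$, by a function of $\tau$ whose integral is $O(n^{-1/3-c})$. There are three cases.

*Different blocks, with $\tau\ge r^2$ or $|a+b|\ge r$.* By (C3), Lemma B.2 applies with $\gamma=c(\tau+r^2)$. Its bound has integral $O(n^{-1}r^{-4})=O(n^{-1/3-4\varepsilon})$.

*Different blocks, with $\tau<r^2$ and $|a+b|<r$.* Here $\Delta_{ij}=1+O(r^2)$ and $\|G^\tau(a)+G^\tau(b)\|\prec r$. The identity
$$(\lambda+\lambda')\langle v,v'\rangle=\langle v,(G^\tau(a)+G^\tau(b))v'\rangle$$
gives $\langle v,v'\rangle\prec r$, and so $Q\prec r^2$. The integral is $O(r^4)$.

*The same block.* Here $|\Delta_{ij}|\le C\bar r^2$, $\sum_{i,j}\Delta_{ij}=0$ and $\|G^\tau(a)-G^\tau(b)\|\prec\bar r$. We claim that, for deterministic $y\in[-1,1]^n$ with average $\bar y$,
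$$\sum_iy_iv_iv_i'=\bar y\langle v,v'\rangle+O_\prec(n^{-1/20}).\tag{B.4}$$
Put $\delta=n^{-1/12}$, and let $\Pi$ project onto the eigenvectors of $G^\tau(a)$ with eigenvalues above $2-\delta$. The eigenvalue equation for $v'$ gives $|(I-\Pi)v'|\prec\bar r/\delta$.

The matrix $B=\operatorname{diag}(y)-\bar yI$ is bounded and traceless. The eigenbasis of $G^\tau(a)$ is Haar distributed, so all entries of $B$ in this basis are $O_\prec(n^{-1/2})$. Since $\operatorname{rank}\Pi\prec n\delta^{3/2}$, we get $|\Pi Bv|\prec\delta^{3/4}$. These two bounds prove (B.4).

Apply (B.4) to each row of $\Delta/(C\bar r^2)$, and then to the vector of row averages. As $\sum_i|v_iv_i'|\le1$, we obtain $Q\prec\bar r^2n^{-1/20}\le n^{-1/3-1/50}$. ∎

### B.3 The maximum over one block

Now let $c_0(\log n)^{2/3}\le x\le2\log n$ and $\kappa=xn^{-2/3}$. We allow any $u$ with $u^2\sim2n\kappa$, and write $W$ for the functional (1) with this $u$. For $G=G^0$ or $G^1$, put
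$$Y_a=n\sqrt\kappa\,[\lambda_1(G(a))-E],\qquad\nu=\mathbb P/\bar F_1(x).$$
By Lemma A.5, $\nu(Y_a>z)\to e^{-z}$ locally uniformly in $z$.

We compare $Y$ with the field
$$Y_a^*=y+u\langle a,g\rangle-u^2/2$$
under the measure $\nu^*=e^{-y}dy\otimes\mathbb P$, where $y\in\mathbb R$. Integration over $y$ gives
$$\nu^*\Big(\max_{a\in\mathcal B}Y^*_a>z\Big)=e^{-z}W(\mathcal B).$$
Given $Y_a^*>z$, the overshoot is a standard exponential variable $\mathcal E$. The shift $g\mapsto g+ua$ shows that the increments $Y^*_b-Y^*_a$ are independent of $\mathcal E$ and distributed as the $\Gamma_{ab}$ in (4). Markov's inequality for $e^{(\mathcal E+\Gamma_{ab})/2}$ gives
$$\nu^*(Y_a^*>-1,Y_b^*>-1)\le Ce^{-u^2|a-b|^2/8}.\tag{B.5}$$

**Lemma B.4.** *For $G=G^1$ and points in a common block, the following hold uniformly.*

*(i) For $-1\le z'<z\le0$ and $q\ge1$,*
$$\nu(Y_a\le z',\,Y_b>z)\le C_q\big(u|a-b|/(z-z')\big)^q.$$
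*This bound also holds for $G^0$ and for $Y^*$, for all $a,b\in\mathcal A$.*

*(ii) We have $\nu(Y_a>-1,\,Y_b>-1)\le C\exp\{-c\min(u^2|a-b|^2,x^{3/2})\}$.*

*(iii) Fix $k$ and $K$. If $z\in[-1,0]$ and $|b_j-a|\le K/u$ for $j\le k$, then*
$$\nu\big(Y_a>z,\ \max_jY_{b_j}\le z\big)=\nu^*\big(Y^*_a>z,\ \max_jY^*_{b_j}\le z\big)+o(1).$$

*Proof.* (i) For $Y^*$, this follows from the law of the increments. For the matrices, write the entry correlations as $\cos\theta_{ij}$ with $0\le\theta_{ij}\le C|a-b|$. Join $G(a)$ to $G(b)$ by the path with entries
$$G_{ij}\cos(\tau\theta_{ij})+\tilde G_{ij}\sin(\tau\theta_{ij}),\qquad0\le\tau\le1,$$
where $G,\tilde G$ are independent GOE matrices. At each $\tau$, the matrix is GOE and is independent of its derivative. Given the matrix, $dY/d\tau$ is therefore centred normal with variance at most $Cu^2|a-b|^2$.

Let $\phi$ equal $0$ below $z'$, equal $1$ above $z$, and be linear in between. Then
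$$\mathbb P(Y_a\le z',Y_b>z)\le\int_0^1\mathbb E\Big|\frac{d\phi(Y)}{d\tau}\Big|^qd\tau\le C_q\Big(\frac{u|a-b|}{z-z'}\Big)^q\mathbb P(Y_a>-1).$$

(ii) Replacing $x$ by $x-x^{-1/2}$, it suffices to treat level $0$. Put $\gamma=1-\bar\rho(a,b)$ and $\omega=n\kappa\gamma\sim u^2|a-b|^2/4$. Condition on $\lambda_1(G(a))=\lambda>E$, and write $G(b)$ as in (A.1).

By Lemma A.4, there is a coupling with $H\preceq H^+$, where $H^+$ has the GOE spectrum in dimension $n-1$ and is independent of $g,g_0$. By Lemma A.3(a), outside conditional probability $Ce^{-cx^{3/2}}$ we have
$$\lambda_1(H)<E,\qquad g^{\mathsf T}R_H(E)g\le1-\sqrt\kappa/8.$$
On this event, Schur's complement shows that $Y_b>0$ implies
$$0<\rho\lambda-E+\sigma g_0+\sigma^2g^{\mathsf T}R_H(E)g\le\lambda-E+\sigma g_0-\gamma\sqrt\kappa/4.$$
Equivalently, $Y_a+n\sqrt\kappa\,\sigma g_0>\omega/4$. The second summand is centred normal with variance at most $4\omega$. By Lemma A.5,
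$$\mathbb P(Y_a>\omega/8\mid Y_a>0)\le Ce^{-c\min(\omega,x^{3/2})}.$$
This proves (ii).

(iii) Condition on a bounded value of $Y_a$, and write each $G(b_j)$ as in (A.1), with subscripts $j$. Put $E_z=E+z/(n\sqrt\kappa)$. We first show that, with conditional probability tending to one, $\lambda_1(H_j)<E_z$, and that
$$g_j^{\mathsf T}R_{H_j}(E_z)g_j=1-\sqrt\kappa(1+o_p(1)).\tag{B.6}$$

Use the coupling $H_j\preceq H^+$ and Lemma A.3. They give the eigenvalue bound and
$$n^{-1}\operatorname{tr}R_{H_j}(E_z)\le1-\sqrt\kappa(1+o_p(1)).$$
They also show that the quadratic form has variance $o_p(\kappa)$ given $H_j$.

For the lower bound, Lemma A.4 shows that $\mu_\lambda$ dominates the law of $(\lambda_2,\dots,\lambda_n)$ given $\lambda_1\le\lambda$. The latter is within $o(1)$ in total variation of the unconditional law. So, with probability tending to one, $H_j\succeq H^-$, where $H^-$ is a principal submatrix of an $n\times n$ matrix with the GOE spectrum. By interlacing and Lemma A.3,
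$$n^{-1}\operatorname{tr}R_{H^-}(E_z)\ge1-\sqrt\kappa(1+o_p(1))-O_p((n\kappa)^{-1}).$$
As $(n\kappa)^{-1}=\sqrt\kappa\,x^{-3/2}$, this proves (B.6).

Schur's complement now shows that, outside probability $o(1)$, $Y_{b_j}\le z$ is equivalent to
$$Y_a+n\sqrt\kappa\,\sigma_jg_{0,j}-2n\kappa\gamma_j+o_p(1)\le z.$$
By (C3), $2n\kappa\gamma_j=u^2|b_j-a|^2/2+o(1)$. The variables $n\sqrt\kappa\,\sigma_jg_{0,j}$ are jointly normal and independent of $G(a)$. Their covariances are
$$2n\kappa\big[\bar\rho(b_j,b_l)-\bar\rho(a,b_j)\bar\rho(a,b_l)\big]=u^2\langle b_j-a,b_l-a\rangle+o(1).$$
These are, up to $o(1)$, the mean and covariance of $(\Gamma_{ab_j})_j$. Given $Y_a>z$, the overshoot converges in law to $\mathcal E$, which has a bounded density. This proves (iii). ∎

Let $N(\mathcal B)$ be the largest size of a $1/u$-separated subset of $\mathcal B$. By (C2), every block has $N(\mathcal B)\le n^{2D\varepsilon}$. We choose $\varepsilon$, depending on $c_0$ and $D$, so small that
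$$n^{2D\varepsilon}\big(e^{-cx^{3/2}}+\bar F_1(x)\big)\to0,\tag{B.7}$$
where $c$ is the constant in Lemma B.4(ii).

**Lemma B.5.** *(a) For every $\mathcal B\subset\mathcal A$, we have $cN(\mathcal B)\le W(\mathcal B)\le CN(\mathcal B)$ and*
$$\mathbb P(M(G^0,\mathcal B)>x)\le C\bar F_1(x)N(\mathcal B).$$
*The bounds on $W$ hold for every $u\ge n^{1/6}$.*

*(b) Uniformly over blocks, $\mathbb P(M(G^1,\mathcal B)>x)\sim\bar F_1(x)W(\mathcal B)$.*

*Proof.* Fix $\delta\in(0,1]$. Let $\mathcal N_j$ be a maximal $\delta2^{-j}/u$-separated subset of $\mathcal B$, and put $z_j=-(\delta2^{-j})^{1/2}$. By (C2), $|\mathcal N_j|\le C(2^j/\delta)^DN(\mathcal B)$. Also $\mathcal N_j=\mathcal B$ for large $j$.

Suppose that $\max_{\mathcal B}Y>0$ and $\max_{\mathcal N_0}Y\le z_0$. Take the first $j$ with $\max_{\mathcal N_j}Y>z_j$. A maximizing point then exceeds $z_j$, while its nearest point in $\mathcal N_{j-1}$ does not exceed $z_{j-1}$. Summing Lemma B.4(i) with $q=2D+2$ gives
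$$\nu\big(\max_{\mathcal N_0}Y>0\big)\le\nu\big(\max_{\mathcal B}Y>0\big)\le\nu\big(\max_{\mathcal N_0}Y>-\sqrt\delta\big)+C\delta N(\mathcal B).\tag{B.8}$$
The same holds for $Y^*$. Taking $\delta=1$ gives the upper bounds in (a).

For the lower bound, choose a $K/u$-separated subset with at least $c_KN(\mathcal B)$ points, where $K$ is a large constant. Apply Bonferroni's inequality, using (B.5) and (C2). Pairs farther apart than $r_0$ contribute at most $n^Ce^{-cu^2}$.

For (b), order $\mathcal N_0$ and write, for $z\in[-1,0]$,
$$\nu\big(\max_{\mathcal N_0}Y>z\big)=\sum_{a\in\mathcal N_0}\nu(Y_a>z,\ Y_b\le z\text{ for all }b<a).\tag{B.9}$$
Drop the constraints with $|b-a|>K/u$. By Lemma B.4(ii), (C2) and (B.7), each term changes by at most $C_\delta e^{-cK^2}+o(1)$. The same is true for $Y^*$. Boundedly many constraints remain, so Lemma B.4(iii) applies. Letting $n\to\infty$ and then $K\to\infty$, we obtain
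$$\nu\big(\max_{\mathcal N_0}Y>z\big)=e^{-z}W(\mathcal N_0)+o(N(\mathcal B)).$$
Now (B.8), for both fields, gives
$$\big|\nu\big(\max_{\mathcal B}Y>0\big)-W(\mathcal B)\big|\le(C\sqrt\delta+o(1))N(\mathcal B).$$
Let $\delta\to0$ and use (a). ∎

### B.4 Completion of the proof

It suffices to argue along subsequences of an arbitrary sequence $x=x_n$. Put $\Theta(x)=\bar F_1(x)W_x(\mathcal A)$.

*Bounded intensity.* Suppose that $c_0(\log n)^{2/3}\le x\le\log n$ and $\Theta(x)=O(1)$. By Lemma B.5(a), $\bar F_1(x)N(\mathcal A)=O(1)$.

We construct a block system. Take a maximal $1/u$-separated net in $\mathcal A$, and attach each point to a net point within distance $1/u$. Choose a remaining net point, and let $k_j$ count the remaining net points within distance $3jr$ of it. Since $k_j\le n^C$, some $j\le C\log^2n$ satisfies $k_{j+1}\le(1+1/\log n)k_j$. Form a block from these $k_j$ points and the points attached to them. Discard the next $k_{j+1}-k_j$ net points with their attached points, and repeat.

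The result is a block system, and the discarded set $\mathcal D$ satisfies $N(\mathcal D)\le CN(\mathcal A)/\log n$. Subadditivity of $W$, Bonferroni's inequality and (B.5) give
$$\sum_{\text{blocks}}W(\mathcal B)=(1+o(1))W(\mathcal A).$$

For $x'=x+O(1/\log n)$ we have $\bar F_1(x')\sim\bar F_1(x)$, and Section B.3 applies at $x'$ with the same $u$. Lemma B.5(a) gives $\mathbb P(M(G^0,\mathcal D)>x')\to0$. Lemma B.5(b) and (B.7) give
$$\prod_{\text{blocks}}\mathbb P(M(G^1,\mathcal B)\le x')=e^{-\Theta(x)}+o(1).$$
By (B.1) and Lemmas B.1 and B.3,
$$\mathbb P(M(Z,\mathcal A)\le x)=e^{-\Theta(x)}+o(1)=F_1(x)^{W_x(\mathcal A)}+o(1).$$

*Other $x\ge c_0(\log n)^{2/3}$.* We have $\Theta(\log n)\to0$. By monotonicity, both sides tend to $1$ when $x\ge\log n$. If $\Theta(x)\to\infty$, continuity gives, for each fixed $K$, a point $x'\in(x,\log n)$ with $\Theta(x')=K$. Hence $\mathbb P(M\le x)\le e^{-K}+o(1)$, and both sides tend to $0$.

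*Rich sets.* Lemma B.5(a) gives $W_x(\mathcal A)\ge cn^c$ for every $x$. If $c_0$ is small, both sides therefore tend to $0$ uniformly in $x\le c_0(\log n)^{2/3}$.

*Separated sets.* Take every point as a block. By (B.5), $W_x(\mathcal A)=|\mathcal A|-o(1)$. For $-C\le x\le\log n$, (B.1) and Lemmas B.1 and B.3 reduce the problem to $|\mathcal A|$ independent GOE matrices. Use the Tracy–Widom limit if $x$ is bounded, and Lemma A.5 if $x\to\infty$. The case $x\to-\infty$ follows by monotonicity.

*Singular values.* Apply the result to $\mathcal A\cup(-\mathcal A)$, with $Z(-a)=-Z(a)$. By (B.5), its functional is $2W_x(\mathcal A)-o(1)$. ∎

## Appendix C Proof of Theorem 2.1

*Geometry of the contrasts.* Consider windows $w,w'$, with contrasts $a,a'$ and lengths $L,L'$, labelled so that $t_1\le t_1'$. On the left part of $w$ we have $a>0$ and $a'\ge0$. Hence $|a+a'|\ge c$.

The nonzero entries of $a$ have modulus comparable to $L^{-1/2}$. If $|a-a'|$ is below a small constant, then the left parts intersect, the right parts intersect, and $L'\asymp L$. The sign patterns then differ at exactly $k=\sum_{i=0}^2|t_i-t_i'|$ positions. At the other positions, the entries differ by $O(kL^{-3/2})$. Therefore
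$$|a-a'|^2\asymp k/L.\tag{C.1}$$
This gives (C2) with $D=6$.

*Moments.* Fix a pair $(i,j)$ and drop it from the notation. Write $p=P_{ij}$, $V=p(1-p)$ and $S=S(w)$. Given the number of ones in the window, the observations are exchangeable with covariance matrix $S^2(I-\mathbf 1\mathbf 1^{\mathsf T}/L)$. Thus $\xi(w)$ has conditional mean $0$ and conditional variance $1$. This is also true when $S=0$.

If the rarer symbol occurs $N\ge1$ times in the window, then $S^2\ge N/(2L)$. Up to sign, $\sum_ta_tA_t$ is a sum of $N$ entries of $a$ drawn without replacement. Hoeffding's inequality shows that $\xi(w)$ is sub-Gaussian, uniformly in $p$ and $w$. This proves (C1).

*Lower bound on distances.* The same covariance formula gives
$$\mathbb E[\xi(w)(A_t-p)]=a_t\,\mathbb ES,\qquad\mathbb E[\xi(w)g_t]=a_t\,\mathbb P(S=0).$$
For $y,y'\ge0$ we have $|ya\pm y'a'|\ge y|a\pm a'|/2$. Bessel's inequality therefore yields
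$$\|\xi(w)\pm\xi(w')\|_2^2\ge\tfrac14\big[(\mathbb ES)^2/V+\mathbb P(S=0)^2\big]\,|a\pm a'|^2,$$
with the first term omitted if $V=0$.

By symmetry assume $p\le1/2$. If $Lp\le1/2$, then $\mathbb P(S=0)\ge1/2$. Otherwise $\mathbb ES^2=V$ and $\mathbb ES^4\le12p^2$, so Hölder's inequality gives $\mathbb ES\ge c\sqrt V$. This proves the lower bound in (C3).

*Upper bound on distances.* Only pairs with small $|a-a'|$ need an argument. Let $\mathcal U$ be the union of the two windows. Let $N$ now count the rarer symbol in $\mathcal U$, and let $S_{\mathcal U}^2$ be the sample variance there.

Define $\zeta(w)$ and $\zeta(w')$ in the same way as $\xi$, with $S_{\mathcal U}$ in place of the two sample standard deviations. Exchangeability gives $\|\zeta(w)-\zeta(w')\|_2=|a-a'|$ exactly.

If $N=0$, then $\zeta=\xi$. If $N\ge1$, then $\zeta(w)=\xi(w)S/S_{\mathcal U}$ and $\mathbb E[S^2\mid N]=S_{\mathcal U}^2\ge cN/L$. The variable $S^2$ is a $(L-1)^{-1}$-Lipschitz function of a hypergeometric count with variance at most $CNk/L$. Hence
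$$\mathbb E[(\xi(w)-\zeta(w))^2\mid N]=\mathbb E[(1-S/S_{\mathcal U})^2\mid N]\le\frac{\operatorname{Var}(S^2\mid N)}{S_{\mathcal U}^4}\le\frac{Ck}{LN}.$$
The binomial law gives $\mathbb E[\mathbf 1\{N\ge1\}/N]\le C\min\{LV,(LV)^{-1}\}$. Together with (C.1),
$$\big|\,\|\xi(w)-\xi(w')\|_2-|a-a'|\,\big|\le C|a-a'|\min\{LV,(LV)^{-1}\}^{1/2}.\tag{C.2}$$
This proves the upper bound in (C3) for every $P$.

*Part (a).* Distinct contrasts within distance $n^{-1/7}$ have $L\ge cn^{2/7}>n^{1/4}$. So (2) and (C.2) give the remaining part of (C3), and Theorem 2.3 applies.

*Part (b).* For distinct windows put $d_\pm^2=\operatorname{ave}\|\xi_{ij}(w)\pm\xi_{ij}(w')\|_2^2$. We have shown that $d_\pm\asymp|a\pm a'|\ge cn^{-3/4}$. Truncate the entries at $\log n$ and apply Bernstein's inequality. With overwhelming probability, uniformly in $w,w'$,
$$\operatorname{ave}(\xi_{ij}(w)\pm\xi_{ij}(w'))^2=(1+o(1))d_\pm^2,$$
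$$\operatorname{ave}\xi_{ij}(w)^2=1+o(1),\qquad\operatorname{ave}(\xi_{ij}(w)^2-\xi_{ij}(w')^2)=o(d_-).$$
On this event, the points of $\hat{\mathcal A}$ satisfy $|\hat a_w\pm\hat a_{w'}|=(1+o(1))d_\pm$.

Fix any sequence of realizations of $\hat{\mathcal A}$ from these events, and regard it as a deterministic index set for the family $Z$. It satisfies (C2) and (C3), and it is rich or separated. Theorem 2.3 holds for every such sequence, and hence uniformly over these realizations. ∎

## Appendix D Proofs of Corollaries 3.1 and 2.4

*Corollary 3.1.* It suffices to evaluate $W_x$ up to a factor $1+o(1)$ for $x\le\log n$. Contrasts at lag $k\le h$ have squared distance $3k/h$, and those at larger lags have squared distance at least $2$. The set is thus separated if $h\le n^{1/4}$ and rich otherwise.

Up to lag $h$, the increments (4) towards earlier times form a random walk $U_k$ with $N(-s^2/2,s^2)$ steps, where $s^2=3u^2/h$. Spitzer's identity gives
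$$\mathbb P\Big(\mathcal E+\max_{k\ge1}U_k\le0\Big)=\vartheta(s)$$
(Siegmund, 1985, Chapter VIII). Decompose $W_x$ as in (B.9), ordering the contrasts by time. Put $k_0=\lfloor s^{-2}\log^2n\rfloor\le h$. Since $e^{U_k/2}$ is a supermartingale,
$$\mathbb P\Big(\mathcal E+\max_{k>k_0}U_k>0\Big)\le2e^{-(k_0+1)s^2/8}.$$
Lags beyond $h$ are negligible by (B.5). So every term after the first $k_0$ equals $\vartheta(s)+O(e^{-c\log^2n})$.

The first $k_0$ terms are each at least $\vartheta(s)$, and their sum is $O(\log^2n)$ by Lemma B.5(a). They are absent when $h\le n^{1/4}$, and otherwise $W_x\ge cn^c$. Therefore $W_x\sim(m-2h+1)\vartheta(s)$, which proves (5).

If $h\gg n^{1/3}(\log n)^{2/3}$ and $x\asymp(\log n)^{2/3}$, then $s\to0$ and
$$2W_x\bar F_1(x)\sim\frac3{2\sqrt\pi}\,\frac{(m-2h)n^{1/3}}h\,x^{1/4}e^{-\frac23x^{3/2}}.$$
Equating this to $e^{-y}$ gives the Gumbel limit. ∎

*Corollary 2.4.* Take $a_k=\mathbf 1_{(0,k]}/\sqrt k$, so that $\langle a_k,a_l\rangle=e^{-|\log(k/l)|/2}$. Conditions (C1)–(C3) hold, and the set is rich. Let $x\asymp(\log n)^{2/3}$. By Lemma B.5(a), the indices $k\le u^2\log n$ contribute $O(u^2\log\log n)$ to $W_x$.

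On the remaining indices, choose a $\delta/u$-separated net greedily. Its spacings in the variable $u^2\log k$ are $\delta^2(1+o(1))$. By the truncation used after (B.9), all but a vanishing fraction of the terms of (B.9) for $Y^*$, at $z=0$, equal $\vartheta(\delta)+o(1)$. Apply (B.8) and let $\delta\to0$. This gives $W_x\sim\frac12u^2\log(m/n^{1/3})$, and so
$$2W_x\bar F_1(x)\sim\frac{n^{1/3}\log(m/n^{1/3})}{2\sqrt\pi}\,x^{1/4}e^{-\frac23x^{3/2}}.$$
The claim follows from Theorem 2.3. ∎

## Appendix E Proof of Theorem 3.2

*False alarms.* Let $\mathcal A_0$ contain the contrasts of the windows that lie inside one segment. Windows in different segments are independent and have orthogonal contrasts. Appendix C therefore verifies (C1)–(C3) for $\mathcal A_0$.

Either $\mathcal A_0$ is separated, or the full set $\mathcal A$ is rich and $x_\alpha\ge c_0(\log n)^{2/3}$. Since $W_x(\mathcal A_0)\le W_x(\mathcal A)$, Theorem 2.3 shows that none of these windows is flagged, with probability at least $1-\alpha-o(1)$.

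*The matrix at a change-point.* Consider the window centred at $\eta_k$, and write $\tilde Z=\tilde Z^{(k)}$ and $\theta=\sigma_1(\tilde Z)$. Condition on the total count of every pair in this window. By Chernoff's bound, with overwhelming probability $S_{ij}^2=(1+o(1))V^{(k)}_{ij}$ for all pairs.

For one pair, the count in the first half has a hypergeometric law exponentially tilted by the log odds ratio
$$\omega=(1+o(1))\big(P^{(k)}_{ij}-P^{(k+1)}_{ij}\big)/V^{(k)}_{ij}=o(1).$$
Let $\psi$ be the cumulant generating function of the untilted count, so that $\psi''(0)=hS_{ij}^2/2$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982), and so is each of its tilts. Hence $|\psi'''|\le\psi''$.

It follows that $\xi_{ij}$ has conditional mean $(1+o(1))\,\omega\,\psi''(0)^{1/2}=(1+o(1))\sqrt n\,\tilde Z_{ij}$. Its conditional variance is $1+o(1)$, and its centred moments are bounded. By the Frobenius norm assumption, the conditional mean of $Z$ is within $o(\theta)$ of $\tilde Z$ in operator norm.

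Standardize the centred entries and add an independent GOE diagonal, obtaining a matrix $H$ as in Proposition A.1(b). We use the following bound of Bandeira and van Handel (2016). If a symmetric matrix $B$ has independent centred entries bounded by $\sigma_*$ and row variances at most $\sigma^2$, then
$$\mathbb P(\|B\|>C\sigma+y)\le ne^{-cy^2/\sigma_*^2}.$$
After truncation, it shows that our modification has norm $o(1)$. Thus $\|Z-\tilde Z-H\|=o(\theta)$ with overwhelming probability.

*The outlier.* If $\theta\ge5$, the triangle inequality gives $\sigma_1(Z)\ge5/2$. Otherwise, after changing signs if necessary, let $v$ be a unit eigenvector of $\tilde Z$ with eigenvalue $\theta$. Fix $E>2$ with $(1+c)\mathfrak s(E)>1$, and put $y=R_H(E)v$.

The moduli of the eigenvalues of $\tilde Z$ sum to $O(\sqrt n)$. Expanding $\tilde Z$ in its eigenvectors and using Proposition A.1(b), we get
$$y^{\mathsf T}(E-H-\tilde Z)y=\mathfrak s(E)-\theta\,\mathfrak s(E)^2+O_\prec(n^{-1/2})<0.$$
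Hence $\lambda_1(H+\tilde Z)>E$.

In both cases $T(\eta_k,h)\ge cn^{2/3}>x_\alpha$ with overwhelming probability, since $x_\alpha\le\log n$. A union bound shows that all change-points are flagged.

On the intersection of these events, every flagged time is less than $h$ from a flagged change-point. Flagged times near different change-points are more than $h$ apart. The groups therefore correspond one to one to the change-points. ∎
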